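# The LP Relaxation for MAP Estimation Nearly Dominates Any Fixed Small Conic Relaxation on Almost All Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum a posteriori (MAP) estimation in a discrete pairwise random field is NP-hard and is often approached through convex relaxations. Kumar, Kolmogorov and Torr showed that the standard linear programming relaxation, LP-S, dominates a class of second order cone programming (SOCP) relaxations whose constraints are supported on trees or on certain cycles. We prove approximate domination for cone constraints with arbitrary supports, dimensions, coefficients and auxiliary variables.

Consider $n$ variables, a fixed label set, and graphs with $m$ edges and average degree $\Delta\ge2$. For every $\varepsilon>0$ there is a $\delta>0$ with the following property for large $n$. Suppose a relaxation is fixed before the graph is chosen and has at most $r$ cone constraints, where $n\le r\le\exp(n^{\delta/\log\Delta})$. Then, on all but an $e^{-m}$ fraction of the graphs, it exceeds LP-S by at most $\varepsilon m$, *simultaneously for all potentials with values in $[0,1]$*.

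We also identify the threshold. For $\Delta\ge3$ and $\log r\ge\log^2n$, every fixed relaxation with at most $r$ cone constraints gains only $o(m)$ over LP-S on almost all $\Delta$-regular graphs if and only if $\log\log r=o(\log n/\log\Delta)$.

## 1 Introduction

Many labelling problems in vision and combinatorial optimization are instances of MAP estimation in a pairwise random field. Exact estimation is intractable, so the choice of convex relaxation matters. Kumar, Kolmogorov and Torr [14] compared linear, quadratic and second order cone relaxations. They found that the linear one is at least as tight as every member of a large class of the others. That class is defined by the subgraphs on which the constraints are supported. In this paper we remove the condition on the supports and bound only the number of cone constraints.

A random field has variables $a\in[n]$, labels $i\in[h]$ with $h\ge2$, and a simple neighbourhood graph $G=([n],E)$. The energy of a labelling $f:[n]\to[h]$ is
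$$Q(f;\theta)=\sum_a\theta_a(f(a))+\sum_{ab\in E}\theta_{ab}(f(a),f(b)),$$
and a MAP labelling minimizes it. All potentials are normalized to take values in $[0,1]$ and are otherwise arbitrary. We write
$$m=|E|,\qquad \Delta=2m/n,\qquad \ell=\log n/\log\Delta,$$
and assume $m\ge n$. Logarithms are natural, so $e^{\delta\ell}=n^{\delta/\log\Delta}$.

### 1.1 Integer Programming Formulation

Encode $f$ by the vector $\mu^f$ with coordinates $\mu_a(i)=\mathbf 1[f(a)=i]$ and $\mu_{ab}(i,j)=\mathbf 1[f(a)=i,f(b)=j]$, for all pairs $a<b$. Set $\theta_{ab}=0$ for non-edges. MAP estimation is then the problem $\min_f\langle\theta,\mu^f\rangle$. The variables $(\mathbf x,\mathbf X)$ of [14] are related to ours by
$$\mu_a(i)=\tfrac12(1+x_{a;i}),\qquad \mu_{ab}(i,j)=\tfrac14(1+x_{a;i}+x_{b;j}+X_{ab;ij}).$$

### 1.2 Linear Programming Relaxation

The relaxation LP-S goes back to Schlesinger [21]. It minimizes $\langle\theta,\mu\rangle$ over probability vectors $\mu_a$ and $\mu_{ab}$, $ab\in E$, subject to
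$$\sum_j\mu_{ab}(i,j)=\mu_a(i),\qquad\sum_i\mu_{ab}(i,j)=\mu_b(j).\tag{1}$$
We denote its value by $\mathrm{LP}(\theta)$.

The Sherali–Adams hierarchy extends (1) to larger sets of variables. Charikar, Makarychev and Makarychev [7] showed that $n^{\Omega(1)}$ levels gain little over LP-S for MAXCUT and unique games on sparse random graphs. Ghosh and Tulsiani [9] showed, for every constraint satisfaction problem, that a worst-case gap of the basic LP persists for $\Omega(\log n/\log\log n)$ levels.

### 1.3 Second Order Cone Programming Relaxations

The SOCP relaxations studied in [14] use second order cone (SOC) constraints
$$\|\mathbf U^\top\mathbf x\|^2\le\mathbf U\mathbf U^\top\bullet\mathbf X.\tag{2}$$
The relaxation SOCP-MS places such constraints on single edges. It is equivalent to the quadratic relaxation QP-RL, and LP-S strictly dominates both [14, Theorems 1 and 2]. Theorems 4 and 5 of [14] extend domination to constraints on trees, and on non-overlapping even cycles under sign conditions. That paper also introduces SOCP-C and SOCP-Q, which use general cycles and cliques and can improve on LP-S.

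### 1.4 General Conic Relaxations

A *conic relaxation* $R$ has a vector of variables $z$, consisting of $\mu$ and any finite number of auxiliary variables. Its feasible region is defined by any number of linear equations and by $r\ge1$ constraints $u(z)\in\mathcal K$. Here $u$ is affine, and $\mathcal K$ is one of the following:

- a second order cone $\{(t,v):\|v\|\le t\}$ of any dimension;
- an arbitrary convex subset of $\mathbb R^k$.

The first type includes linear inequalities and the constraints (2). The second includes semidefinite blocks of order at most $\sqrt k$.

For each labelling $f$ we require a feasible point $z^f$ whose $\mu$-part is $\mu^f$. The value $R(\theta)$ is the infimum of $\langle\theta,\mu\rangle$ over the feasible region. The *complexity* of $R$ is
$$s(R)=\max\{\log n,\ \log r,\ k\},$$
where $k=0$ if the second type is not used.

The feasible region does not depend on $G$ or $\theta$. However, a method that inspects $G$ and $\theta$ and then selects constraints from a fixed pool is no tighter than the whole pool. Upper bounds on $R(\theta)$ therefore apply to such methods too. For fixed $h$, a pool of complexity $O(d\log n)$ contains SOCP-MS, all SOCP-C and SOCP-Q constraints on at most $d$ variables, and level $d$ of the Sherali–Adams hierarchy.

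The closest earlier results in this generality concern worst-case gaps. Chan, Lee, Raghavendra and Steurer [6] and Kothari, Meka and Raghavendra [13] transfer Sherali–Adams gaps to arbitrary LPs. With [9], this shows that polynomial-size LPs, and somewhat larger ones, have the worst-case guarantee of the basic LP. The hard instance occupies a vanishing fraction of the variables. Second order cones have efficient polyhedral approximations [2], and exact formulations of the cut polytope with semidefinite blocks of fixed order have exponential size [8].

For random instances, Brown-Cohen and Raghavendra [5] prove LP lower bounds for predicates that support a pairwise uniform distribution. No nontrivial predicate on two variables does so. The recent semidefinite lower bounds [12, 20] also start from predicates of higher arity or from bounded independence, and concern particular hard families.

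## 2 Comparing Relaxations

We say that LP-S *$\varepsilon$-dominates $R$ on $G$* if
$$R(\theta)\le\mathrm{LP}(\theta)+\varepsilon m\qquad\text{for all potentials }\theta\text{ on }G.\tag{3}$$
Domination in the sense of [14] is the case $\varepsilon=0$, for every $G$. In (3) the potentials may be chosen with full knowledge of both $R$ and $G$.

**Our Results:** Fix $h$, $\varepsilon$ and $C$. Our main result, Theorem 2, gives a $\delta>0$ such that, for large $n$, LP-S $\varepsilon$-dominates any given conic relaxation of complexity at most $n^{\delta/\log\Delta}$ on all but an $e^{-Cm}$ fraction of the graphs with $m$ edges. At constant average degree this allows $\exp(n^{\Omega(1)})$ constraints. Theorem 3 and Corollary 1 show that this range cannot be enlarged, apart from the dependence of $\delta$ on the fixed parameters.

The results [6, 9, 13] produce some instance on which a given LP does badly. Theorem 2 compares the two relaxations on every instance over almost every sparse graph. To our knowledge, no published result does this, even for general LPs of polynomial size.

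Theorem 2 is approximate, so it does not contain the exact statements of [14]. Once the supports are unrestricted, however, each of its qualifications is necessary.

- **The error.** The $O(n^3)$ triangle inequalities improve on LP-S on a frustrated cycle, and every graph with $m\ge n$ has a cycle.
- **The exceptional graphs.** The same inequalities gain $m/3$ on a disjoint union of frustrated triangles.
- **Fixing $R$ before $G$.** Otherwise $R$ could contain the inequality $\langle\theta,\mu\rangle\ge\min_fQ(f;\theta)$ for the MAXCUT potentials on $G$.

Sections 3 and 4 treat a special case in which each edge prescribes a random permutation of hidden states. Section 5 reduces arbitrary potentials to this case. Section 6 gives SOC constraints that beat LP-S at larger complexity.

## 3 Local Distributions for Permutation Constraints

We first construct a random linear functional that nearly satisfies given permutation constraints and is almost nonnegative on any fixed nonnegative function.

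**Notation:** Fix $M\ge2$. Each variable $a$ has a hidden state $y_a\in\mathbb Z_M$, and $\Omega=\mathbb Z_M^n$. A *labelled pair* is a triple $c=(a,b,\pi)$, where $a\ne b$ and $\pi$ is a permutation of $\mathbb Z_M$. It represents the constraint $y_b=\pi(y_a)$ and is identified with $(b,a,\pi^{-1})$. The set $\mathcal A$ of labelled pairs has size $\binom n2M!$. A *labelled graph* is a graph on $[n]$ whose edges are labelled pairs. We write $t_-=\max(-t,0)$, and $\mathrm{TV}$ for total variation distance.

### 3.1 Gaussian Construction

The construction in this subsection follows the one for unique games in [7]. We verify it directly, using the classical Ihara–Bass identity for non-backtracking walks.

**Lemma 1:** Let $W$ be a set of vertices in a graph of girth greater than $2L$, where $L\ge1$. Let $N\ge L|W|^2$ and $0<\rho<1$ satisfy $N\rho^L\le1/2$. Then the $W\times W$ matrix
$$\Sigma(u,v)=\rho^{\mathrm{dist}(u,v)}\,\mathbf 1[\mathrm{dist}(u,v)\le L]$$
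has least eigenvalue at least $-2LN^2\rho^L$.

*Proof.* Take the subgraph formed by $W$ and all paths of length at most $L$ between its points. By the girth assumption, a non-backtracking walk of length at most $L$ is determined by its ends. In particular, the subgraph has at most $N$ vertices.

Let $A_j$ count its non-backtracking walks of length $j$. Cutting a walk into pieces of length at most $L$ shows that the symmetric matrix $A_j$ has row sums at most $N^{\lceil j/L\rceil}$. Hence
$$\sum_{j>L}\rho^j\|A_j\|\le LN\sum_{i\ge1}(N\rho^L)^i\le2LN^2\rho^L.\tag{4}$$
Thus $\Gamma(t)=\sum_{j\ge0}t^jA_j$ is continuous on $[0,\rho]$.

Let $D$ be the degree matrix of the subgraph. We have $A_2=A_1^2-D$, and $A_{j+1}=A_jA_1-A_{j-1}(D-I)$ for $j\ge2$. Therefore
$$\Gamma(t)\bigl(I-tA_1+t^2(D-I)\bigr)=(1-t^2)I.$$
So $\Gamma(t)$ is symmetric and invertible on $[0,\rho]$. Since $\Gamma(0)=I$, it is positive definite there. Finally, $\Sigma$ is the restriction of $\sum_{j\le L}\rho^jA_j$ to $W$, and the claim follows from (4). ∎

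**Lemma 2:** For every $M\ge2$ and $\omega>0$ there are $\rho\in(1/2,1)$ and $L_0$ with the following property. Let $L\ge L_0$, let $q=\lfloor\rho^{-L/5}\rfloor$, and let $H$ be a labelled graph of girth greater than $2L$. Then there are distributions $\mathcal P_U$ on $\mathbb Z_M^U$, for $|U|\le2q$, that are consistent under marginalization and satisfy:

1. Each $y_a$ is uniform. It is independent of $y_{U\setminus\{a\}}$ if $a$ has distance greater than $L$ from $U\setminus\{a\}$.
2. Each edge of $H$ is violated with probability at most $\omega$.

*Proof.* Form the graph on $[n]\times\mathbb Z_M$ that joins $(a,i)$ to $(b,\pi(i))$ for every edge $(a,b,\pi)$ of $H$. Its non-backtracking walks project to non-backtracking walks of $H$. Its girth therefore exceeds $2L$, and so does the distance between $(a,i)$ and $(a,j)$ for $i\ne j$.

Apply Lemma 1 with $W=U\times\mathbb Z_M$ and $N=4Lq^2M^2$. For fixed $\rho$ and large $L$,
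$$2LN^2\rho^L\le32L^3M^4\rho^{L/5}\le1-\rho,$$
which also gives $N\rho^L\le1/2$. Hence there is a centred Gaussian vector $(Z_{a,i})$ with covariance $\Sigma+(1-\rho)I$. Let $\mathcal P_U$ be the law of the states $y_a=\arg\max_iZ_{a,i}$.

The covariance entries do not depend on $U$, which gives consistency. Property 1 follows from the vanishing covariances. For an edge $(a,b,\pi)$, the $M$ pairs $(Z_{a,i},Z_{b,\pi(i)})$ are independent, each with correlation $\rho/(2-\rho)$. The probability that $y_b\ne\pi(y_a)$ thus depends only on $M$ and $\rho$, and tends to zero as $\rho\to1$. Choose $\rho$ so that it is at most $\omega$. ∎

### 3.2 Random Relabelling

For $\gamma\in\Omega$, let $\chi_\gamma$ be the corresponding character of $\Omega$, and let $|\gamma|$ be the size of its support. We use hypercontractivity [18, Theorem 10.21] in the following form. If $Y$ is a linear combination of characters with $|\gamma|=j$, and $p\ge2$, then under the uniform measure
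$$\|Y\|_p\le(pM)^{j/2}\|Y\|_2.\tag{5}$$

Let $\tau$ be a permutation of $[n]$ and let $g\in\Omega$. Relabel $H$ and its local distributions by the change of variables $y'_a=y_{\tau(a)}+g_a$, and call the results $H^{\tau,g}$ and $\mathcal P^{\tau,g}_U$. Define a linear functional $T=T_{\tau,g}$ on functions on $\Omega$ by
$$T\chi_\gamma=\begin{cases}\mathbb E_{\mathcal P^{\tau,g}_{\mathrm{supp}\,\gamma}}\,\chi_\gamma&\text{if }|\gamma|\le2q,\\0&\text{otherwise.}\end{cases}$$

The functional is real on real functions, and $T1=1$. On a function of at most $2q$ coordinates it equals the expectation under the local distribution. Moreover $|T\chi_\gamma|\le1$ and $T_{\tau,g}\chi_\gamma=\chi_\gamma(g)\,T_{\tau,0}\chi_\gamma$.

The next lemma deals with nonnegative functions of all $n$ coordinates. The idea of fixing a few coordinates until the remainder is pseudorandom comes from [10, 13]. Here we choose them by a decision tree that depends on $\tau$, as in a switching lemma.

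**Lemma 3:** In the setting of Lemma 2, suppose that $2\le q\le n^{1/20}$, that every ball of radius $L$ in $H$ has at most $2n^{1/20}$ vertices, and that $n$ is large in terms of $M$. Let $\tau$ and $g$ be independent and uniform. Then every $F:\Omega\to[0,1]$ satisfies
$$\mathbb E\,(TF)_-^2\le4e^{-q}.$$

*Proof.* For a partial assignment $\sigma\in\mathbb Z_M^U$, let $F_\sigma$ be the restriction of $F$ to the remaining coordinates. Put
$$\beta_\sigma=\mathbb EF_\sigma+e^{-q},\qquad w_\sigma(\gamma)=n^{|\gamma|/10}\,|\widehat F_\sigma(\gamma)|^2/\beta_\sigma^2 .$$
Let $Y$ be the part of $F_\sigma$ with $|\gamma|=j$. Hölder's inequality and (5) with $p=2q$ give
$$\|Y\|_2^2=\langle F_\sigma,Y\rangle\le\beta_\sigma^{1-1/(2q)}(2qM)^{j/2}\|Y\|_2.$$
Since $\beta_\sigma\ge e^{-q}$, we obtain
$$\sum_{|\gamma|=j}w_\sigma(\gamma)\le e\,(2qMn^{1/10})^j.\tag{6}$$

*Step 1: linked characters.* Call distinct variables $a,b$ *near* if $\mathrm{dist}_H(\tau(a),\tau(b))\le L$. Let $|U|\le q$, and let $\gamma$ have support $S$ disjoint from $U$. Call $\gamma$ *linked at $U$* if $1\le|S|\le2q$ and every point of $S$ is near another point of $U\cup S$. This event depends only on the restriction of $\tau$ to $U\cup S$. We claim that
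$$\Pr[\gamma\text{ is linked at }U\mid\tau|_U]\le n^{-0.4|\gamma|}.\tag{7}$$

Suppose $\gamma$ is linked. Consider the nearness graph on those points of $S$ that are near another point of $S$. It has no isolated vertices, so a maximal independent set and its complement are both dominating sets. Let $S_0$ be the smaller of the two. Then $|S_0|\le|S|/2$, and every point of $S\setminus S_0$ is near a point of $U\cup S_0$.

For a fixed $S_0$, reveal $\tau$ on $U\cup S_0$ and then on the other points of $S$, one at a time. Each of these is near $U\cup S_0$ with conditional probability at most $6qn^{1/20}/(n-3q)\le12n^{-0.9}$. A union bound over $S_0$ gives $2^{|S|}(12n^{-0.9})^{|S|/2}$, which proves (7) for large $n$.

*Step 2: the decision tree.* Given $\tau$, grow a random tree from the empty assignment, independently of $g$. At a node $\sigma\in\mathbb Z_M^U$, apply the first of these rules that fits.

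- If $|U|>q$, stop and declare *overflow*.
- If $\sum_{\gamma\text{ linked at }U}w_\sigma(\gamma)\le1$, make $\sigma$ a leaf.
- Otherwise choose a linked $\gamma$ with probability proportional to $w_\sigma(\gamma)$. The children of $\sigma$ are its $M^{|\gamma|}$ extensions to $U\cup\mathrm{supp}\,\gamma$.

In the last case, a given $\gamma$ is chosen with probability at most $w_\sigma(\gamma)$. By repeated use of (7), a specified branch $(\gamma_1,\sigma_1,\dots,\gamma_t,\sigma_t)$ from the root $\sigma_0$ occurs with probability at most $\prod_iw_{\sigma_{i-1}}(\gamma_i)\,n^{-0.4|\gamma_i|}$. By (6), every $\sigma$ satisfies
$$\sum_{\gamma\ne0}(eM)^{|\gamma|}w_\sigma(\gamma)\,n^{-0.4|\gamma|}\le e\sum_{j\ge1}(2eqM^2n^{-0.3})^j\le\tfrac12 .$$
So the expected sum of $e^{|U|}$ over the nodes at depth $t$ is at most $2^{-t}$. Summing over $t\ge1$ shows that overflow has probability at most $e^{-q}$.

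For every $\tau$, Parseval's identity gives $\mathbb E_g(TF)^2\le1$. Trees with overflow therefore contribute at most $e^{-q}$ to $\mathbb E(TF)_-^2$.

*Step 3: trees without overflow.* Fix $\tau$ and such a tree. Its leaves partition $\Omega$ into at most $M^q$ parts. For a leaf $\sigma\in\mathbb Z_M^U$ with indicator $\mathbf 1_\sigma$, put $p_\sigma=T\mathbf 1_\sigma$. Then $p_\sigma\ge0$, it depends on $g$ only through $g_U$, and $\sum_\sigma p_\sigma=1$.

For $\gamma\ne0$ supported outside $U$, write $T(\mathbf 1_\sigma\chi_\gamma)=c_\gamma\chi_\gamma(g)$. The coefficient $c_\gamma$ depends on $g$ only through $g_U$, and has three properties.

- We have $|c_\gamma|\le1$, since the Fourier coefficients of $\mathbf 1_\sigma$ have absolute sum $1$.
- We have $|c_\gamma|\le p_\sigma$ if $|\gamma|\le q$, since $T(\mathbf 1_\sigma\chi_\gamma)$ is then a true expectation.
- We have $c_\gamma=0$ unless $\gamma$ is linked at $U$. Otherwise each character in $\mathbf 1_\sigma\chi_\gamma$ has support larger than $2q$, or has a support point near no other. In the latter case, property 1 of Lemma 2 makes its expectation zero.

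Now write
$$T(\mathbf 1_\sigma F)=p_\sigma(\beta_\sigma-e^{-q})+Y_\sigma+Y'_\sigma,$$
where $Y_\sigma$ collects the terms $\widehat F_\sigma(\gamma)c_\gamma\chi_\gamma(g)$ with $1\le|\gamma|\le q$, and $Y'_\sigma$ collects those with $|\gamma|>q$. Conditionally on $g_U$, the leaf condition and (5) give
$$\|Y_\sigma\|_{2q}\le p_\sigma\beta_\sigma\sum_{j\ge1}(2qMn^{-1/10})^{j/2}\le p_\sigma\beta_\sigma/e,\qquad\|Y'_\sigma\|_2\le2n^{-q/20}.$$

Put $V_\sigma=|Y_\sigma|/(p_\sigma\beta_\sigma)$. If $p_\sigma=0$, then $Y_\sigma=0$ and we put $V_\sigma=0$. Thus $\mathbb E[V_\sigma^{2q}\mid g_U]\le e^{-2q}$. Using $V_\sigma\le1+V_\sigma^q$ and $\beta_\sigma\le2$, and summing over the leaves, we get
$$(TF)_-\le e^{-q}+2\sum_\sigma p_\sigma V_\sigma^q+\sum_\sigma|Y'_\sigma|.$$
By Jensen's inequality,
$$\mathbb E_g\Bigl(\sum_\sigma p_\sigma V_\sigma^q\Bigr)^2\le\sum_\sigma\mathbb E_g\,p_\sigma V_\sigma^{2q}\le e^{-2q}.$$
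The sum of the $|Y'_\sigma|$ has $L^2$ norm at most $2(Mn^{-1/20})^q\le e^{-q}$. Hence $\mathbb E_g(TF)_-^2\le16e^{-2q}$. Adding the contribution of overflow gives $16e^{-2q}+e^{-q}\le4e^{-q}$. ∎

## 4 Conic Relaxations over Random Permutation Constraints

We now apply $T$ coordinatewise to the integral points of a relaxation. The result satisfies every linear equation, because $T1=1$. The next lemma shows that each remaining constraint can be repaired by a small perturbation. Its normalizations are in the spirit of the rescaling argument of [4].

**Lemma 4:** Let $T$ be a random linear functional on $\mathbb R^\Omega$ with $T1=1$. Suppose that $(\mathbb E(TF)_-^2)^{1/2}\le\eta\max F$ for every $F\ge0$. Let $u:\Omega\to\mathcal K$ and $0<\xi\le1$. Then there is a non-random $u^*\in\mathrm{conv}\,u(\Omega)$ such that
$$\frac{Tu+\xi u^*}{1+\xi}\in\mathcal K,$$
except with probability

1. at most $\eta\,(24k/\xi)^{k+1}$, if $\mathcal K$ is a convex subset of $\mathbb R^k$ with $k\ge1$;
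2. $O(\eta\,\xi^{-3/2}\log|\Omega|)$, with an absolute constant, if $\mathcal K$ is a second order cone.

*Proof.* Let $\Pi=\mathrm{conv}\,u(\Omega)$. Since $T$ commutes with affine maps, $Tu$ lies in the affine hull of $\Pi$.

*Case 1.* We may assume that $\Pi$ is not a point. By John's theorem, its affine hull has coordinates in which $\Pi$ contains the unit ball and lies in the concentric ball of radius $k$. Take $u^*=0$ in these coordinates. The support function $\psi(w)=\max_{v\in\Pi}\langle w,v\rangle$ is $k$-Lipschitz, and lies in $[1,k]$ on the unit sphere.

Choose a $\xi/(8k)$-net of the sphere with at most $(24k/\xi)^k$ points. For each net point $w$, the function $\psi(w)-\langle w,u\rangle$ takes values in $[0,2k]$. By Markov's inequality,
$$\langle w,Tu\rangle\le\psi(w)+\xi/2$$
except with probability $4k\eta/\xi$. Suppose this holds on the whole net. Then $\frac78\|Tu\|\le k+\frac12$, so $\|Tu\|\le2k$. For every unit $w$ it follows that
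$$\langle w,Tu\rangle\le\psi(w)+\xi/2+3\xi/8\le(1+\xi)\psi(w).$$
Thus $Tu/(1+\xi)\in\Pi\subseteq\mathcal K$.

*Case 2.* If $u(\Omega)$ lies on one ray, write $u=Fu^*$ with $u^*\in u(\Omega)$ and $0\le F\le1$. The conclusion holds unless $TF<-\xi$, which has probability at most $\eta/\xi$.

Otherwise $\Pi$ meets the interior of $\mathcal K$. Let $u^*$ maximize $t^2-\|v\|^2$ over $(t,v)\in\Pi$. After a Lorentz transformation and a scaling, $u^*=(1,0)$. Write $u(y)=(t(y),v(y))$. Differentiating along the segment from $u^*$ to $u(y)$ gives $t(y)\le1$. We can also write $v=t\bar v$ with $\|\bar v\|\le1$.

Let $(\zeta_0,\zeta)$ be a standard Gaussian vector, with $\zeta_0$ scalar. Define nonnegative functions on $\Omega$ by
$$F_0=t(1-\|\bar v\|^2),\qquad F_{\zeta_0,\zeta}=t(\zeta_0-\langle\zeta,\bar v\rangle)^2.$$
Put $\kappa=1/(1+\xi/2)$. For a unit vector $w$, consider the Gaussian law under which $\zeta_0$ and $\zeta$ are each standard and $\mathbb E\,\zeta_0\zeta=\kappa w$. Its density $\Lambda_w$ relative to the standard law satisfies $\mathbb E\Lambda_w^2=1/(1-\kappa^2)\le3/\xi$. Expanding the square gives the identity
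$$2(t-\kappa\langle w,v\rangle)=F_0+\mathbb E_{\zeta_0,\zeta}[\Lambda_wF_{\zeta_0,\zeta}].$$
Apply $T$, use Cauchy–Schwarz, and maximize over $w$:
$$2(\kappa\|Tv\|-Tt)\le(TF_0)_-+\sqrt{3/\xi}\,\bigl(\mathbb E_{\zeta_0,\zeta}(TF_{\zeta_0,\zeta})_-^2\bigr)^{1/2}.\tag{8}$$

The quantity $\max_yF_{\zeta_0,\zeta}(y)$ is at most the largest square among $|\Omega|$ centred Gaussians of variance at most $2$. Its $L^2$ norm is therefore $O(\log|\Omega|)$. By Jensen's inequality and the hypothesis on $T$, the right side of (8) has expectation $O(\eta\xi^{-1/2}\log|\Omega|)$.

Apply Markov's inequality to this quantity and to $(T(1-t))_-$. Outside an event of the stated probability, we have $\kappa\|Tv\|\le Tt+\xi/5$ and $Tt\le6/5$. Then
$$\|Tv\|\le(1+\xi/2)(Tt+\xi/5)\le Tt+\xi,$$
that is, $Tu+\xi u^*\in\mathcal K$. ∎

To pass from hidden states to labels, fix maps $\phi_a:\mathbb Z_M\to[h]$. With $i$ uniform in $\mathbb Z_M$, let $\nu_a$ be the law of $\phi_a(i)$. For $c=(a,b,\pi)$, let $\nu_c$ be the law of $(\phi_a(i),\phi_b(\pi(i)))$.

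**Theorem 1:** Fix integers $M\ge2$ and $J\ge1$, and $\varepsilon\in(0,1)$. There are $\delta\in(0,1]$ and $n_0$ such that the following holds for all $m\ge n\ge n_0$, every conic relaxation $R$ with $s(R)\le e^{\delta\ell}$, and all maps $\phi_a$. Let $H$ be a list of $Jm$ independent uniform labelled pairs. With probability at least $2/3$, $R$ has a feasible point in which all $\mu_a$ and $\mu_{ab}$ are probability vectors and
$$\sum_a\mathrm{TV}(\mu_a,\nu_a)+\sum_{c=(a,b,\pi)\in H}\mathrm{TV}(\mu_{ab},\nu_c)\le\varepsilon m.\tag{9}$$

*Proof.* *Parameters.* For any $\delta\le1$, the hypothesis $\log n\le s(R)\le e^{\delta\ell}$ gives $\ell\ge\log\log n$. Put $\omega=\varepsilon/(6J)$, take $\rho$ from Lemma 2, and set
$$B=100J^2\Delta/\varepsilon,\qquad L=\Bigl\lfloor\frac{\log n}{20\log B}\Bigr\rfloor,\qquad q=\lfloor\rho^{-L/5}\rfloor.$$
Since $\Delta\ge2$, we have $\log B=O(\log\Delta)$. Hence there is $c_0=c_0(M,J,\varepsilon)>0$ such that, for large $n$,
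$$e^{c_0\ell}\le q\le B^L\le n^{1/20}.$$
Take $\delta=\min(1,c_0/3)$. Then $s(R)\le q^{1/3}$, and $L$ and $q$ tend to infinity with $n$.

*Cleaning.* Delete from $H$ every edge with an endpoint of degree greater than $B$, and every edge on a cycle of length at most $2L$. Parallel edges count as cycles of length two.

An endpoint of a given edge has expected degree at most $2J\Delta$. So the first rule deletes at most $4J^2\Delta m/B=\varepsilon m/25$ edges in expectation. The expected number of cycles of length $j$ is at most $(nJm/\binom n2)^j\le B^j$. So the second rule deletes at most $4L^2B^{2L}\le\varepsilon m/25$ edges in expectation, for large $n$. With probability at least $21/25$, at most $\varepsilon m/2$ edges are deleted in total.

The remaining graph has girth greater than $2L$, and its balls of radius $L$ have at most $2B^L\le2n^{1/20}$ vertices. Lemmas 2 and 3 apply to it. With independent uniform $\tau$ and $g$, they give a functional $T$ that, conditionally on $H$, satisfies the hypothesis of Lemma 4 with $\eta=2e^{-q/2}$.

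*A feasible point.* For $y\in\Omega$, let $z(y)$ be the feasible point of the labelling $a\mapsto\phi_a(y_a)$. Put $\xi=\omega/r$. Lemma 4, applied to the $i$th constraint, gives $z_i\in\mathrm{conv}\,z(\Omega)$ such that $(Tz+\xi z_i)/(1+\xi)$ satisfies that constraint, outside an exceptional event. Since $\log n$, $\log r$ and $k$ are at most $q^{1/3}$, the $r$ exceptional events have total probability at most $\exp(-q/2+O(q^{2/3}))=o(1)$.

If none of them occurs, then
$$z^*=\frac{Tz+\xi\sum_{i=1}^rz_i}{1+\omega}$$
is feasible. Indeed, it satisfies the equations. For each $i$, it is also a convex combination of $(Tz+\xi z_i)/(1+\xi)$ and the feasible points $z_{i'}$ with $i'\ne i$.

*Its marginals.* The $\mu$-coordinates of $z(y)$ depend on at most two hidden states. So the blocks $\mu_a$ and $\mu_{ab}$ of $Tz$ are probability vectors. They satisfy $\mu_a=\nu_a$, and $\mathrm{TV}(\mu_{ab},\nu_c)\le\omega$ for every undeleted edge $c$ of $H^{\tau,g}$. Passing to $z^*$ gives probability vectors that differ from these by at most $\omega$.

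For the full relabelled list $H^{\tau,g}$, the left side of (9) is therefore at most
$$\omega n+2\omega Jm+\varepsilon m/2\le\varepsilon m,$$
with probability at least $21/25-o(1)$. Each fixed $(\tau,g)$ permutes $\mathcal A$, so $H^{\tau,g}$ has the same law as $H$. ∎

## 5 LP-S vs. General Conic Relaxations

We now extend Theorem 1 to all potentials. A union bound is not available, since the failure probability in Lemma 3 is far larger than $e^{-m}$. We use instead the fact that the point in (9) serves all sublists of $H$ at once. We show that $H$ nearly contains a member of any family of lists whose density is $e^{-O(m)}$.

The following lemma is an approximate form of the spread lemma [1]. Its proof uses planting, as in [17].

**Lemma 5:** For all $D>0$ and $\varepsilon\in(0,1)$ there is a $J$ with the following property. Let $(c_1,\dots,c_m)$ be uniform on a subset of $\mathcal A^m$ of density at least $e^{-Dm}$. It can be coupled with a list $H$ of $Jm$ independent uniform elements of $\mathcal A$ so that
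$$\mathbb E\,|\{i:c_i\notin H\}|\le\varepsilon m.$$

*Proof.* Let $\psi_i$ be the density of the law of $c_i$ given $c_1,\dots,c_{i-1}$, relative to the uniform law on $\mathcal A$. Then $\prod_i\psi_i(c_i)\le e^{Dm}$. Also $\mathbb E(\log\psi_i(c_i))_-\le1$, because $x\log(1/x)\le1$. With $K=\exp(2(D+1)/\varepsilon)$, Markov's inequality gives
$$\sum_i\Pr[\psi_i(c_i)>K]\le\frac{(D+1)m}{\log K}=\frac{\varepsilon m}2.\tag{10}$$

Put $J=\lceil K/\varepsilon^2\rceil$ and build the coupling in $m$ rounds. In round $i$, draw $c_i$ with density $\psi_i$. Insert it at a uniform position among $J-1$ fresh uniform elements. Given the past, the resulting tuple $(c^1,\dots,c^J)$ has density $J^{-1}\sum_j\psi_i(c^j)$.

Split $\psi_i$ according to whether $\psi_i\le K$. The bounded part has second moment at most $K$ under the uniform law. Hence the total variation distance of the tuple from uniform is at most
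$$\tfrac12\sqrt{K/J}+\Pr[\psi_i(c_i)>K\mid\text{past}].$$
Couple the tuple maximally with a uniform one, and append the uniform one to $H$.

Each appended tuple is uniform given all earlier rounds, so $H$ has the required law. It contains $c_i$ whenever the coupling succeeds. Summing the failure probabilities and using (10) proves the lemma. ∎

**Theorem 2:** For all $h\ge2$, $\varepsilon\in(0,1)$ and $C>0$ there are $\delta>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $n\le m\le\binom n2$ and $\Delta=2m/n$. Let $R$ be a conic relaxation for $n$ variables and $h$ labels with
$$s(R)\le n^{\delta/\log\Delta}.$$
Then, for all but an $e^{-Cm}$ fraction of the graphs $G$ on $[n]$ with $m$ edges,
$$R(\theta)\le\mathrm{LP}(\theta)+\varepsilon m\quad\text{for all potentials }\theta\text{ on }G\text{ with values in }[0,1].$$

*Proof.* Put $M=\lceil8h^2/\varepsilon\rceil$ and $D=C+M\log h+\log(2\cdot M!)$. Take $J$ from Lemma 5 for $(D,\varepsilon/8)$, and take $\delta$ from Theorem 1 for $(M,J,\varepsilon/4)$.

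Call a graph *bad* if the conclusion fails on it, and suppose that more than an $e^{-Cm}$ fraction of the graphs are bad. For each bad $G$, fix violating potentials $\theta$ and an optimal solution $\mu^\circ$ of LP-S.

*Encoding $\mu^\circ$ by permutations.* We use the known description of points of (1) by graph covers; see [22]. Choose $\phi_a:\mathbb Z_M\to[h]$ with $|\phi_a^{-1}(i)|\ge\lfloor M\mu_a^\circ(i)\rfloor$ for all $i$. By (1), every edge $ab$ satisfies
$$\sum_j\lfloor M\mu^\circ_{ab}(i,j)\rfloor\le|\phi_a^{-1}(i)|,\qquad\sum_i\lfloor M\mu^\circ_{ab}(i,j)\rfloor\le|\phi_b^{-1}(j)|.$$
So there is a permutation $\pi$ that, for all $i$ and $j$, maps at least $\lfloor M\mu^\circ_{ab}(i,j)\rfloor$ elements of $\phi_a^{-1}(i)$ into $\phi_b^{-1}(j)$. This turns each edge into a labelled pair $c=(a,b,\pi)$.

No entry of $\nu_a$ or $\nu_c$ falls more than $1/M$ below the corresponding entry of $\mu^\circ$. Hence
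$$\sum_a\mathrm{TV}(\nu_a,\mu_a^\circ)+\sum_c\mathrm{TV}(\nu_c,\mu^\circ_{ab})\le\frac{hn+h^2m}M\le\frac{\varepsilon m}4.\tag{11}$$

*A dense family.* There are $h^{Mn}\le h^{Mm}$ possible collections $\phi=(\phi_a)$. Fix one that is shared by at least an $h^{-Mm}$ fraction of the bad graphs. List the labelled edges of each of these graphs in all $m!$ orders.

As before, $\ell\ge\log\log n$. Thus $\Delta=n^{o(1)}$, and $m\le\frac12\binom n2$ for large $n$. The number of lists is therefore at least
$$e^{-Cm}h^{-Mm}\,m!\binom{\binom n2}m\ge e^{-Cm}h^{-Mm}\Bigl(\tfrac12\tbinom n2\Bigr)^m=e^{-Dm}|\mathcal A|^m .$$

*The contradiction.* Couple a uniform list from this family with $H$ as in Lemma 5. With probability at least $1/2$, at most $\varepsilon m/4$ of its entries are missing from $H$. With probability at least $2/3$, Theorem 1 for the fixed $\phi$ gives a feasible point that satisfies (9) with right side $\varepsilon m/4$. Both events therefore occur for some outcome.

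Let $G$, $\theta$ and $\mu^\circ$ belong to the list in this outcome, and let $\mu$ be the $\mu$-part of the feasible point. Each missing edge contributes at most $1$ to $\langle\theta,\mu-\mu^\circ\rangle$. Every other edge, and every variable, contributes at most the corresponding total variation distance. By (9) and (11),
$$R(\theta)\le\langle\theta,\mu\rangle\le\langle\theta,\mu^\circ\rangle+\tfrac34\varepsilon m=\mathrm{LP}(\theta)+\tfrac34\varepsilon m .$$
This contradicts the choice of $\theta$. ∎

## 6 SOC Constraints That Improve on LP-S

We now show that $\delta$ must tend to zero with $\varepsilon$, even if only constraints of the form (2) are added to LP-S on all pairs. This phenomenon was discovered for the Sherali–Adams hierarchy by O'Donnell and Schramm [19]. We give a version for SOC constraints. Its main step is an approximate Cauchy–Schwarz inequality; compare [11].

### 6.1 The SOCP-W Relaxation

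Put $\varsigma_1=1$ and $\varsigma_i=-1$ for the other labels. Define
$$x_a=\sum_i\varsigma_i\mu_a(i),\qquad X_{ab}=X_{ba}=\sum_{i,j}\varsigma_i\varsigma_j\mu_{ab}(i,j),\qquad X_{aa}=1.$$
The relaxation SOCP-W$_d$, where W stands for weights, consists of the LP-S constraints for all pairs together with
$$(w^\top x)^2\le w^\top Xw\qquad\text{for all }w\in\mathbb Z^n\text{ with }\|w\|_1\le d.\tag{12}$$

We use two facts about signed adjacency matrices. Every $\Delta$-regular graph with $\Delta\ge3$ has a signing of spectral radius $O(\sqrt{\Delta\log^3\Delta})$ [3]. It also has a signing with largest eigenvalue at most $2\sqrt{\Delta-1}$ [15].

**Theorem 3:** For all $h\ge2$ and $\delta\in(0,1]$ there are $\varepsilon>0$ and $n_0$ such that the following holds. Let $n\ge n_0$ and $3\le\Delta<n$, and put
$$s=\max\{\log^2n,\ n^{\delta/\log\Delta}\},\qquad d=\lfloor s^{1/3}\rfloor.$$
Then SOCP-W$_d$ has complexity at most $s$. Every $\Delta$-regular graph on $[n]$ has potentials with values in $\{0,1\}$ for which LP-S has value $0$ and SOCP-W$_d$ has value greater than $\varepsilon m$.

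*Proof.* There are at most $(2n+1)^d$ constraints (12) and $O(h^2n^2)$ linear inequalities. So $\log r\le2d\log n\le2s^{5/6}\le s$ for large $n$.

For an absolute constant $c_1\in(0,1]$, there are a signed adjacency matrix $A$ and a number $\lambda\in\{\frac12,1\}$ such that
$$P=(1-\lambda)I+\lambda A/\Delta\qquad\text{satisfies}\qquad\|P\|\le\Delta^{-c_1}.$$
For large $\Delta$, use [3] with $\lambda=1$. For the finitely many other values, use [15] with $\lambda=\frac12$.

Let the unary potentials vanish, and put $\theta_{ab}(i,j)=(1-A_{ab}\varsigma_i\varsigma_j)/2$ on each edge. Uniform marginals on the labels $1$ and $2$ show that $\mathrm{LP}(\theta)=0$.

Take a feasible point of SOCP-W$_d$ with objective value $\varepsilon'm$, and put $\alpha_j=\mathrm{tr}(P^jX)/n$. Then $\alpha_1=1-2\lambda\varepsilon'\ge1-2\varepsilon'$. The columns of $P^j$ have $\ell_1$ norm at most $1$, so $|\alpha_j|\le1$.

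Let $w$ be a real vector with $\|w\|_1\le2$. Let $W$ be a sum of $d$ independent vectors, each equal to $\mathrm{sign}(w_a)$ times the $a$th basis vector with probability $|w_a|/2$, and zero with the remaining probability. By (12),
$$0\le\mathbb E\,W^\top XW\le d+\tfrac14d(d-1)\,w^\top Xw.$$
Thus $w^\top Xw\ge-\kappa^4$, where $\kappa=(4/(d-1))^{1/4}=o(1)$. Applying this to the columns of $P^j-\alpha_jI$ and averaging gives
$$\alpha_{2j}\ge\alpha_j^2-\kappa^4.\tag{13}$$

Let $t$ be a power of two with $\ell/c_1\le t<2\ell/c_1$. Then $\|P^t\|\le1/n$. Since $d\le n$,
$$\alpha_t\le\|P^t\|_F\|X\|_F/n\le n^{-1/2}<\kappa.\tag{14}$$

Put $\beta_j=(1-\kappa^2)\alpha_j$. By (13), $\beta_j\ge\kappa$ implies $\beta_{2j}\ge\beta_j^2$. If $\beta_1\ge\kappa^{1/t}$, induction gives $\beta_j\ge\kappa^{j/t}$ for $j=1,2,4,\dots,t$, contrary to (14). Hence $\alpha_1<\kappa^{1/t}+\kappa^2$.

For large $n$ we have $\log(1/\kappa)\ge(\log s)/24\ge\delta\ell/24$. Therefore
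$$2\varepsilon'\ge1-\alpha_1\ge1-e^{-c_1\delta/48}-o(1),$$
and $\varepsilon=(1-e^{-c_1\delta/48})/3$ works. ∎

### 6.2 The Threshold

The exceptional set in Theorem 2 is small enough for us to condition on regularity. Together with Theorem 3, this determines when approximate domination holds.

**Corollary 1:** Fix $h\ge2$. Let $\Delta=\Delta(n)\ge3$ and $s=s(n)\ge\log^2n$, where $n\to\infty$ through values for which $\Delta$-regular graphs exist. The following are equivalent.

1. For every $\varepsilon>0$ and every sequence of conic relaxations $R_n$ of complexity at most $s$, LP-S $\varepsilon$-dominates $R_n$ on a $1-o(1)$ fraction of the $\Delta$-regular graphs on $[n]$.
2. $\log s=o(\log n/\log\Delta)$.

*Proof.* If statement 2 fails, then $s\ge n^{\delta/\log\Delta}$ infinitely often, for some $\delta\in(0,1]$. Theorem 3 then refutes statement 1.

If statement 2 holds, then $\Delta=n^{o(1)}$. For $\Delta=o(n^{1/3})$, the number of $\Delta$-regular graphs on $[n]$ is
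$$\frac{(2m)!}{m!\,2^m(\Delta!)^n}\exp\Bigl(-\frac{\Delta^2-1}4+o(1)\Bigr)$$
by [16]. There are at most $n^{2m}/(2^mm!)$ graphs with $m$ edges. Using $(2m)!\ge(n\Delta/e)^{2m}$ and $(\Delta!)^n\le\Delta^{2m}$, we see that the regular graphs form at least an $e^{-2m-\Delta^2}\ge e^{-3m}$ fraction of them. By Theorem 2 with $C=4$, at most an $e^{-m}$ fraction of the regular graphs are exceptional for large $n$. ∎

## 7 Discussion

The theorems of Kumar, Kolmogorov and Torr leave open how much can be gained by placing cone constraints on richer subgraphs than trees. For a fixed label set, bounded potentials and almost every sparse graph, we have shown that the gain is $o(m)$ whenever the constraints come from a fixed pool of complexity $n^{o(1/\log\Delta)}$. This holds even when the potentials are chosen to favour the conic relaxation. At complexity $\max\{\log^2n,\,n^{\Omega(1/\log\Delta)}\}$, constraints of their form (2) give a gain of $\Omega(m)$, for suitable potentials, on every regular graph of degree at least three.

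We have not optimized the dependence of $\delta$ on $\varepsilon$ and $h$, and the proof gives a very small value. Theorem 2 does not cover infinite or higher-order potentials, or the full semidefinite relaxation. It also says nothing about a particular graph such as a grid, where constraints on short cycles can help. A natural next step is to find the exact order of the gain below the threshold.
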